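# Monotone Likelihood Ratios and the Complexity of Continuous State Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider discounted dynamic programming with $n$ state variables, $m$ control variables, Lipschitz costs and transition densities, and an accessibility condition. Chow and Tsitsiklis showed that computing the optimal cost to accuracy $\epsilon$ deterministically takes $\Theta(\eta^{-(2n+m)})$ operations, where $\eta=(1-\alpha)\epsilon$ and $\alpha$ is the discount factor, and that adaptive sampling gives no gain. We show that both conclusions change when the transition law increases with the state in the likelihood ratio order. For fixed dimensions, with exact evaluations and no further smoothness, an adaptive deterministic algorithm then needs $O(\eta^{-(n+m)}\log^{2n+1}(1/\eta))$ operations. The exponent $n+m$ is optimal, and for $n=1$ one logarithmic factor is unavoidable. Non-adaptive deterministic algorithms need $\Omega(\epsilon^{-(n+m+1)})$ evaluations if the Lipschitz constant is at least 16. Under the weaker assumption of stochastic monotonicity, the original lower bound remains valid.

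## 1 Introduction

We study how far the complexity bounds of [Chow 88] can be improved when the dynamics preserve an order on the state space.

The question already arises with state space $[0,1]$ and finitely many decisions. The transition density $P(y|x,u)$ is then a function on the unit square for each $u$. The multigrid algorithm of [Chow 88] reads it on a grid of spacing about $\eta=(1-\alpha)\epsilon$, at a cost of order $\eta^{-2}$. An adversary who hides small pyramids in unsampled cells shows that no deterministic method is faster. The grid is fixed in advance, so adaptation is of no use. The paper also observes that qualitative smoothness does not stop the adversary, and suggests bounds on higher derivatives as a way to do better.

Many models come with a different kind of information: a higher state today makes a higher state tomorrow more likely. There are two standard ways to say this, stochastic monotonicity and the stronger *monotone likelihood ratio* (MLR) property ([Karli 80], [Lovej 87]). Both are normally used to prove that optimal costs or policies are monotone. We find that they have very different effects on complexity. In the example above:

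- Stochastic monotonicity leaves the complexity at $\eta^{-2}$.
- MLR reduces it to between $\eta^{-1}\log(1/\eta)$ and $\eta^{-1}\log^3(1/\eta)$.
- This reduction requires adaptation. For fixed $\alpha$ and a Lipschitz constant of at least 16, algorithms with predetermined sample points still need order $\epsilon^{-2}$ samples.

In general dimension, MLR reduces the exponent from $2n+m$ to $n+m$. Up to logarithms, the problem then costs no more than reading the cost per stage on a grid of spacing $\eta$. The densities may vanish, and their logarithms need not be Lipschitz. Handling this is the main difficulty in the upper bound.

The general bounds were developed in [Chow 89] and [Chow 91], and they remain the benchmark for deterministic methods (see the survey [Rawat 26]). Randomization is one way around them ([Rust 97]). Monotonicity and convexity have been used to obtain relative error approximation schemes for finite horizon problems with a scalar state, in a different input model ([Halma 09], [Halma 19]). For minimization rather than integration, the analogue of MLR is the Monge property, which permits fast matrix searching ([Aggar 87]). We know of no earlier bounds for the present problem under MLR. For background on when adaptation helps, see [Novak 96].

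Several of our tools are borrowed. Pairing fine grids in one variable with coarse grids in another is the sparse grid idea of [Smoly 63]; a related multilevel scheme for integral equations is in [Heinr 98]. Rescaling a known row of a kernel at a pivot comes from cross approximation ([Beben 00]). Lemma 3.3 is a version of the usual estimate for integrating monotone functions (cf. [Papag 93]). The logarithmic lower bound uses the Riesz product of [Halas 81]. The outer iteration and the adversary method follow [Chow 88].

## 2 Problem Formulation

### 2.1 The Model

The state space is $S=[0,1]^n$. The control space $C$ is either $[0,1]^m$ or a fixed finite set, in which case we put $m=0$. Under control $u$ in state $x$, the cost is $g(x,u)$ and the next state has density $P(\cdot|x,u)$. Let $J_*$ be the optimal infinite horizon cost with discount factor $\alpha$. The task is to output $J$ with $\|J-J_*\|_\infty\le\epsilon$.

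We use the real number computer of [Chow 88]. Each arithmetic operation, comparison, or *query* (an exact evaluation of $g$ or $P$) has unit cost. All algorithms are deterministic. An algorithm is *non-adaptive* if its query points do not depend on the answers it receives.

We write $|\cdot|$ for the $\ell_1$ norm. Vectors are ordered coordinatewise, and $\wedge,\vee$ denote the coordinatewise minimum and maximum.

### 2.2 Assumptions

Fix $K\ge1$ and $\rho\in(0,1)$, both known to the algorithm.

**Assumption 2.1** *We have $|g|\le K$, and $g$ and $P$ are $K$-Lipschitz in their continuous arguments.*

**Assumption 2.2 (accessibility)** $\int_S\min_{x,u}P(y|x,u)\,dy\ge\rho$.

**Assumption 2.3 (MLR)** *For all $u,y,y'$ and all $x\le x'$,*
$$P(y|x,u)\,P(y'|x',u)\le P(y\wedge y'|x,u)\,P(y\vee y'|x',u).\tag{1}$$

Assumption 2.1 is the pointwise Lipschitz condition of Section 5 of [Chow 88]. It implies $P\le1+nK$.

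Assumption 2.3 is the multivariate likelihood ratio order of [Karli 80]. For $n=1$, it says that $P(y|x',u)/P(y|x,u)$ is nondecreasing in $y$. It imposes nothing on $g$ or on the dependence on $u$. It holds, for instance, when $P$ is proportional to $\prod_j\varphi_j(y_j-f_j(x,u))$, with each $\varphi_j$ log-concave and each $f_j$ nondecreasing in $x$.

MLR implies *stochastic monotonicity* ([Karli 80]), which means that $\int_UP(y|x,u)\,dy$ is nondecreasing in $x$ for every $u$ and every measurable upward closed $U\subset S$.

Throughout, $\alpha\in[1/2,1)$ and $0<\epsilon\le\epsilon_0$. The number $\epsilon_0$ and all implied constants depend only on $n,m,K,\rho$, and on the size of $C$ when it is finite.

### 2.3 The Dynamic Programming Operator

The function $J_*$ is the fixed point of
$$TJ(x)=\min_{u\in C}\Big\{g(x,u)+\alpha\int_SP(y|x,u)J(y)\,dy\Big\}.$$
This operator is monotone and is an $\alpha$-contraction in the supremum norm.

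Let $\|J\|_{\rm sp}=\sup J-\inf J$. Under Assumption 2.2, the common part $\min_{x,u}P(\cdot|x,u)$ of the densities contributes only a constant to $TJ$. Therefore
$$\|TJ-TJ'\|_{\rm sp}\le(1-\rho)\|J-J'\|_{\rm sp}.\tag{2}$$
Taking $J=J_*$ and $J'=0$ gives $\|J_*\|_{\rm sp}\le2K/\rho$. The function $TJ$ has Lipschitz constant at most $K(1+\|J\|_{\rm sp})$. Hence $J_*$ is $\Lambda$-Lipschitz with $\Lambda=K(1+2K/\rho)$. Without Assumption 2.2, the same holds with $\Lambda=K(1+2K/(1-\alpha))$.

## 3 Adaptive Multigrid Successive Approximation

This section proves the following upper bound.

**Theorem 3.1** *Under Assumptions 2.1–2.3, an $\epsilon$-approximation of $J_*$ can be computed with*
$$O\big(\eta^{-(n+m)}\log^{2n+1}(1/\eta)\big),\qquad\eta=(1-\alpha)\epsilon,$$
*queries and operations.*

The algorithm refines the grid in $x$ while coarsening the grid in $y$. On each $y$-cell, it approximates the density at a new state by a multiple of a function it has already approximated. One evaluation determines the multiple, and (1) bounds the error. A large multiple would amplify earlier errors, so the algorithm switches to a second reference function wherever that could happen.

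### 3.1 Normalization

Fix a control $u$ and omit it from the notation. Let $H$ be the largest power of $1/2$ with $nKH\le1/4$, and divide $S$ into cubes of side $H$, called *patches*.

For each patch, choose a corner $x^0$ and maximize $P(\cdot|x^0)$ over the grid of spacing $H$. Call the maximizer $y^0$. Since $\max_yP(y|x^0)\ge1$, we have $P(y^0|x^0)\ge3/4$, and so $P(y^0|x)\ge1/2$ throughout the patch. Put
$$F(x,y)=P(y|x)/P(y^0|x).$$

The coordinate hyperplanes through $y^0$ cut $S$ into at most $2^n$ boxes of positive volume. We treat each pair of a patch and a box separately; there are $O(1)$ such pairs.

Rescale the patch and the box to unit cubes by increasing affine maps of the coordinates. After permuting coordinates, write $y=(s,t)\in[0,1]^k\times[0,1]^{n-k}$ with $y^0=(\mathbf0,\mathbf1)$. A cube of dimension zero is a single point of volume one. Then $F$ satisfies (1), and $F(x,\mathbf0,\mathbf1)=1$. There is also a known constant $M\ge1$ such that $0\le F\le M$, and $F$ changes by at most $M\delta$ when every coordinate changes by at most $\delta$.

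Fix an integer $L\ge1$. At level $l=0,\dots,L$ we use dyadic $x$-cubes of side $\delta_l$ and a dyadic partition into $y$-cells of side $\theta_l$, where
$$\delta_l=2^{-l},\qquad\theta_l=2^{l-L},\qquad\delta_l\theta_l=2^{-L}.$$
For an $x$-cube $X$ with least corner $X^-$ and greatest corner $X^+$, define
$$f_X(s,t)=F(X^-,s,t),\qquad a_X(s)=F(X^+,s,\mathbf1),\qquad b_X(t)=F(X^-,\mathbf0,t).$$
If $X$ is at level $l$, each of these differs by at most $M\delta_l$ from the corresponding function for its parent cube.

Call a function on a subset of a cube *monotone* if it is order preserving after some of the coordinates are reversed. Ratios are considered only where their denominators are positive.

**Lemma 3.2** *Let $X$ be a cube at level $l$ with parent $X'$.*

1. *The ratios $f_X/f_{X'}$, $a_X/a_{X'}$ and $b_X/b_{X'}$ are monotone. Moreover, $a_X\le a_{X'}$ and $b_X\le b_{X'}$.*
2. *We have $f_X(s,t)\le a_X(s)b_X(t)$, and $f_X/(a_Xb_X)$ is monotone.*
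3. *If $a_X(\sigma)\ge(L+2)M\delta_l$, then $f_X(s,t)\le(1+1/L)f_{X'}(s,t)$ for all $s\le\sigma$ and all $t$.*

*Proof.* For $x\le x'$ and $y\le y'$, (1) gives
$$F(x,y')F(x',y)\le F(x,y)F(x',y').\tag{3}$$
This proves that the three ratios in part 1 are monotone. Taking $y=y^0$ shows that $F(x,s,\mathbf1)$ is nondecreasing in $x$. Taking $y'=y^0$ shows that $F(x,\mathbf0,t)$ is nonincreasing in $x$. Since $X^+\le X'^+$ and $X^-\ge X'^-$, the two inequalities follow.

For part 2, let $s\le s'$ and $t'\le t$. Apply (1) to the points $(X^-,s',t)$ and $(X^+,s,\mathbf1)$, and then to $(X^-,s,t')$ and $(X^-,\mathbf0,t)$. We obtain
$$f_X(s',t)\,a_X(s)\le f_X(s,t)\,a_X(s'),\qquad f_X(s,t')\,b_X(t)\le b_X(t')\,f_X(s,t).$$
The first inequality at $s=\mathbf0$ gives $f_X\le a_Xb_X$. Together they show that the ratio is nonincreasing in $s$ and nondecreasing in $t$ on its domain, which is a product set.

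For part 3, the Lipschitz bound gives
$$f_{X'}(\sigma,\mathbf1)\ge a_X(\sigma)-2M\delta_l\ge LM\delta_l.$$
Hence $f_X(\sigma,\mathbf1)\le(1+1/L)f_{X'}(\sigma,\mathbf1)$. Now apply (3) with $y=(s,t)$ and $y'=(\sigma,\mathbf1)$. ∎

### 3.2 Fits and Their Error Bounds

Write $\operatorname{osc}_Q\psi$ for the oscillation of $\psi$ on the part of its domain that lies in $Q$. It is zero if that part is empty.

**Lemma 3.3** *Partition $[0,1]^d$ into cells $Q$ of side $\theta$. If $\psi$ is monotone on an arbitrary subset and has values in an interval of length $R$, then $\sum_Q\theta^d\operatorname{osc}_Q\psi\le d\theta R$.*

*Proof.* We may assume that $\psi$ is order preserving. The cells form at most $d\theta^{1-d}$ chains in the direction $(1,\dots,1)$. Within a chain, every point of a cell lies below every point of each later cell. The oscillations along a chain therefore sum to at most $R$. ∎

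A *fit* of a nonnegative function $v$ on a cell $Q$ is a function $\hat v$ on $Q$, together with a *pivot* $p\in Q$, such that
$$0\le\hat v(y)\le\hat v(p)=v(p)\qquad(y\in Q).$$
We use three operations on fits.

- **Merge.** Fits on the children of a cell combine into a fit on the cell. Its pivot is a child pivot of largest value.
- **Product.** Fits of $a(s)$ and $b(t)$ multiply to give a fit of $a(s)b(t)$. Its pivot is the pair of pivots.
- **Transfer.** A fit of $v$ gives a fit of any $w\ge0$ with the same pivot. Set $\hat w=\hat v\,w(p)/v(p)$ if $v(p)>0$, and $\hat w\equiv w(p)$ otherwise.

The algorithm stores only $p$, $v(p)$ and $\int_Q\hat v$. Each operation updates these in constant time.

**Lemma 3.4** *Let $\hat w$ be obtained from $\hat v$ by transfer on $Q$, let $r=w/v$, and let $\delta>0$. The following bounds hold on $Q$.*

1. *If $|w-v|\le M\delta$, then $|w-\hat w|\le|v-\hat v|+2M\delta$.*
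2. *If $w\le\gamma v$, then $|w-\hat w|\le\gamma|v-\hat v|+v(p)\operatorname{osc}_Qr$.*
3. *If both hypotheses hold and $v\le M$, then*
$$|w-\hat w|\le\gamma|v-\hat v|+2M\delta\operatorname{osc}_Q\psi_\delta(r),\qquad\psi_\delta(r)=\int_1^r\frac{dq}{|q-1|+\delta}.$$

*Proof.* The definition of transfer gives $|\hat w-\hat v|\le|w(p)-v(p)|$, which proves part 1.

Suppose that $w\le\gamma v$, and fix $y\in Q$. If $v(p)=0$, then $\hat v=\hat w=0$. If $v(p)>0=v(y)$, then $w(y)=0$ and $\hat w(y)\le\gamma\hat v(y)$. In both cases $|w-\hat w|\le\gamma|v-\hat v|$ at $y$.

Otherwise put $\tilde v=\min\{v(y),v(p)\}$. This number lies between $v(y)$ and $\hat v(y)$, and
$$w(y)-\hat w(y)=r(y)\big(v(y)-\tilde v\big)+r(p)\big(\tilde v-\hat v(y)\big)+\tilde v\big(r(y)-r(p)\big).$$
The first two terms contribute at most $\gamma|v(y)-\hat v(y)|$. Since $\tilde v\le v(p)$, part 2 follows.

For part 3, the inequality $\tilde v|q-1|\le M\delta$ holds at $q=r(y)$ and at $q=r(p)$, and hence between them. Also $\tilde v\delta\le M\delta$. Thus $\tilde v\le2M\delta/(|q-1|+\delta)$ on that interval, and integration in $q$ bounds the third term. ∎

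### 3.3 The Multilevel Approximation of the Dynamics

At level 0, fit $f_X$, $a_X$ and $b_X$ on each cell by their values at its least corner. For $l=1,\dots,L$, process each cube $X$ at level $l$, with parent $X'$, as follows.

1. Merge the three fits for $X'$ into cells of side $\theta_l$.
2. On every cell, obtain $\hat a_X$ from $\hat a_{X'}$ and $\hat b_X$ from $\hat b_{X'}$ by transfer.
3. For each cell $Q=Q_s\times Q_t$, let $\sigma$ be the pivot of $\hat a_X$ on $Q_s$. If $a_X(\sigma)\ge(L+2)M\delta_l$, *continue*: obtain $\hat f_X$ by transfer from $\hat f_{X'}$. Otherwise *restart*: obtain it by transfer from $\hat a_X\hat b_X$.

Level $l$ has $2^{nl}$ cubes, each with $2^{n(L-l)}$ cells. The construction therefore takes $O(L2^{nL})$ queries and operations. Put
$$\Delta_L=L^22^{-L}.$$

**Proposition 3.5** *Every cube $X$ satisfies $\int|f_X-\hat f_X|=O(\Delta_L)$.*

*Proof.* Fix nested cubes $X_0\supset\dots\supset X_L$, and write $f_l,a_l,b_l$ for their functions. Define, pointwise in $(s,t)$,
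$$e_l=|f_l-\hat f_l|,\qquad e'_l=M\big(|a_l-\hat a_l|+|b_l-\hat b_l|\big),\qquad\bar e_l=\max\{e_l,e'_l\}.$$
All fits are bounded by $M$, so $|a_lb_l-\hat a_l\hat b_l|\le e'_l$. Also $\bar e_0=O(2^{-L})$. We claim that
$$\bar e_l\le(1+1/L)\,\bar e_{l-1}+d_l\quad\text{for some }d_l\ge0\text{ with }\int d_l=O(L2^{-L}).\tag{4}$$
We will use the fact that $\psi_{\delta_l}$ is increasing and varies by $2\ln(1+1/\delta_l)=O(L)$ on $[0,2]$.

*The functions $a_l$ and $b_l$.* By Lemma 3.2(1), Lemma 3.4(3) applies with $\gamma=1$ and with monotone ratios. By Lemma 3.3, $e'_l$ is at most $e'_{l-1}$ plus a term of integral $O(L\delta_l\theta_l)$.

*Restart cells.* Here the pivot value of $a_lb_l$ is at most $(L+2)M^2\delta_l$. Lemmas 3.2(2) and 3.4(2) give
$$e_l\le e'_l+(L+2)M^2\delta_l\operatorname{osc}_Q\frac{f_l}{a_lb_l}.$$
The ratio is monotone with values in $[0,1]$. So the last term has total integral $O(L\delta_l\theta_l)$.

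*Continue cells.* Let
$$D=\{s:\ f_l(s',t)\le(1+1/L)f_{l-1}(s',t)\text{ for all }s'\le s\text{ and all }t\}.$$
This set is downward closed. By Lemma 3.2(3), it meets $Q_s$ for every continue cell.

If $Q_s\subset D$, apply Lemma 3.4(3) with $\gamma=1+1/L$. On the union of these cells, $f_l/f_{l-1}$ is monotone with values in $[0,2]$. The added term therefore has total integral $O(L\delta_l\theta_l)$.

If $Q_s\not\subset D$, the indicator of $D$ has oscillation one on $Q_s$. By Lemma 3.3, these cells have total volume at most $n\theta_l$. On them, Lemma 3.4(1) gives $e_l\le e_{l-1}+2M\delta_l$.

Taking $d_l$ to be the sum of all the added terms proves (4). Since $(1+1/L)^L<3$, iterating (4) gives $\int\bar e_l=O(L^22^{-L})$. ∎

### 3.4 Computing Expectations

Let $S_L$ be the grid of spacing $H2^{-L}$ in $S$. In the original coordinates, it contains the corners of all cubes and cells used above.

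**Proposition 3.6** *Fix $u$. After preprocessing that costs $O(L2^{nL})$, the following takes $O(L2^{nL})$ operations and no queries. Given the values on $S_L$ of a $B$-Lipschitz function $J$ with $J(0)=0$, compute $\int P(y|x,u)J(y)\,dy$ for all $x\in S_L$, with error $O(B\Delta_L)$.*

*Proof.* Work in one rescaled patch and box. Let $J_l$ be constant on each level $l$ cell, and equal there to the value of $J$ at the least corner. For nested cubes $X_0\supset\dots\supset X_L$, form
$$I(X_L)=\int\hat f_0J_0+\sum_{l=1}^L\int(\hat f_l-\hat f_{l-1})J_l.$$
The $l$th term depends only on $X_l$. It is computed from the stored cell integrals in $O(2^{n(L-l)})$ operations. Accumulating these terms down the tree of cubes gives every $I(X_L)$ in $O(L2^{nL})$ operations.

If each $J_l$ is replaced by $J$, the sum telescopes to $\int\hat f_LJ$. We have $\|J_l-J\|_\infty\le nB\theta_l$, and Proposition 3.5 gives $\|\hat f_l-\hat f_{l-1}\|_1=O(\delta_l+\Delta_L)$. Since $\sum_l\theta_l\le2$,
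$$\Big|I(X_L)-\int\hat f_LJ\Big|=O\Big(B\theta_0+B\sum_{l=1}^L(\delta_l+\Delta_L)\theta_l\Big)=O(B\Delta_L).$$
Moreover, $\|\hat f_L-F(x,\cdot)\|_1=O(\Delta_L)$ for $x\in X_L$, and $\|J\|_\infty\le nB$.

It remains to weight the results by the volumes of the boxes, add them, and multiply by $P(y^0|x,u)$. The values $P(y^0|x,u)$ for $x\in S_L$ are queried during preprocessing. ∎

### 3.5 Complexity of the Algorithm

One *step at level $L$* maps a $\Lambda$-Lipschitz function $J$ to another such function $J^+$.

First, take a grid of $O(\Delta_L^{-m})$ controls with spacing at most $\Delta_L$, or all controls if $C$ is finite. For each of them, apply Proposition 3.6 to $J-J(0)$. Add back $J(0)$, multiply by $\alpha$, add $g$, and minimize over these controls. The result $V$ satisfies $|V-TJ|=O(\Lambda\Delta_L)$ on $S_L$.

Second, restore the Lipschitz property by setting
$$J^+(x)=\min_{z\in S_L}\{V(z)+\Lambda|x-z|\}.$$
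The $\ell_1$ norm separates over coordinates. Hence the values of $J^+$ on $S_L$ or $S_{L+1}$ are found in linear time, by one forward and one backward sweep in each coordinate.

Because $J_*$ is $\Lambda$-Lipschitz, the bounds $c_1\le TJ-J_*\le c_2$ imply
$$c_1-O(\Lambda\Delta_L)\le J^+-J_*\le c_2+O(\Lambda\Delta_L).\tag{5}$$
For the left inequality, use $J_*(z)+\Lambda|x-z|\ge J_*(x)$. For the right one, take $z$ nearest to $x$.

*Proof of Theorem 3.1.* Here $\Lambda=O(1)$. Start from $J=0$, and perform $q$ steps at each of the levels $1,2,\dots,L$, where $q$ is a constant with $(1-\rho)^q\le1/4$. Let $D_j$ be the value of $\|J-J_*\|_{\rm sp}$ after level $j$. By (2) and (5),
$$D_j\le D_{j-1}/4+O(\Delta_j).$$
Since $D_0=O(1)$ and $\Delta_j\le2^{L-j}\Delta_L$, we get $D_L=O(\Delta_L)$.

Thus $J_*=J+c+O(\Delta_L)$ uniformly, for some constant $c$. Applying $T$ gives $TJ-J=(1-\alpha)c+O(\Delta_L)$. Compute $V$ once more, and output
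$$J+\frac{V(0)-J(0)}{1-\alpha}$$
on $S_L$, extended to a step function. Its error is $O(\Delta_L/(1-\alpha))$.

It suffices to choose $L$ with $\Delta_L=\Theta(\eta)$, the constant being small enough. Then $2^L=O(\eta^{-1}\log^2(1/\eta))$. Level $j$ costs $O(j2^{nj}\Delta_j^{-m})$. These bounds eventually grow geometrically, so their sum is
$$O\big(L2^{nL}\Delta_L^{-m}\big)=O\big(\eta^{-(n+m)}\log^{2n+1}(1/\eta)\big).\qquad∎$$

## 4 Lower Bound Results

We now show that the exponent in Theorem 3.1 is optimal, that stochastic monotonicity cannot replace MLR, and that adaptation is needed. The bounds count only queries to $P$. They hold for a fixed, known, nondecreasing cost $g$. As before, $\eta=(1-\alpha)\epsilon$.

**Theorem 4.1** *Under Assumptions 2.1–2.3, every algorithm needs $\Omega(\eta^{-(n+m)})$ queries in the worst case. If $n=1$, it needs $\Omega(\eta^{-(1+m)}\log(1/\eta))$.*

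**Theorem 4.2** *Under Assumptions 2.1 and 2.2 and stochastic monotonicity, every algorithm needs $\Omega(\eta^{-(2n+m)})$ queries in the worst case.*

**Theorem 4.3** *Under Assumptions 2.1–2.3 with $K\ge16$, every non-adaptive algorithm needs $\Omega(\epsilon^{-(n+m+1)})$ queries.*

In the constructions below, a finite $C$ counts as a single cell, and the perturbations then do not depend on $u$.

### 4.1 A Common Base Instance

Put $\xi(x)=\sum_i(x_i-\frac12)$ and $g=\xi/n$. Define
$$q(x,y)=\xi(x)\xi(y)+\sum_{i<j}(y_i-\tfrac12)(y_j-\tfrac12),\qquad\kappa=\frac{\min\{1-\rho,1/4\}}{(n+1)^2}.$$
Call $E(x,u,y)$ *admissible* if it is 1-Lipschitz, $|E|\le1$, and $\int E\,dy=0$. Then
$$P_E=1+\kappa(q+E)$$
is a 1-Lipschitz density bounded below by $\max\{\rho,3/4\}$. So Assumptions 2.1 and 2.2 hold.

*A test for MLR.* Suppose that $E$ is smooth in $(x,y)$, and that all the derivatives $E_{x_iy_j}$ and $E_{y_iy_j}$ (the latter for $i\ne j$) are at least $-1/2$. For each such pair of variables $z,z'$,
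$$P_E^2\,\partial_z\partial_{z'}\log P_E=P_E\,\partial_z\partial_{z'}P_E-\partial_zP_E\,\partial_{z'}P_E\ge\kappa/4-\kappa^2(n+1)^2\ge0.$$
Thus $\phi=\log P_E$ is supermodular in $y$ and has increasing differences in $(x,y)$. For $x\le x'$,
$$\phi(x,y)-\phi(x,y\wedge y')\le\phi(x,y\vee y')-\phi(x,y')\le\phi(x',y\vee y')-\phi(x',y'),$$
which is (1). When $n=1$, the test also applies to a continuous $E$ that is bilinear on each rectangle of a grid, because mixed differences add over rectangles.

*A test for stochastic monotonicity.* Suppose that $E$ is $\frac14$-Lipschitz in $x$. Let $U$ be upward closed with volume $v$. A line parallel to the $j$th axis meets $U$ in a terminal interval, of length $\lambda$ say. The integral of $y_j-\frac12$ over that interval is $\lambda(1-\lambda)/2$, which is half the variance of $1_U$ along the line.

The Efron–Stein inequality ([Efron 81]) bounds the variance of a function of independent variables by the sum of its expected variances in each single variable. Therefore $\int_U\xi\ge v(1-v)/2$. Since $\int E\,dy=0$, for $x\le x'$ we get
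$$\int_U\big(P_E(y|x',u)-P_E(y|x,u)\big)dy\ge\kappa|x'-x|\Big(\frac{v(1-v)}2-\frac{\min\{v,1-v\}}4\Big)\ge0.$$

The base density $P_0$, with $E=0$, passes both tests.

**Lemma 4.4** *Let $E$ be admissible, and suppose that an algorithm has error at most $\epsilon$ on both $P_0$ and $P_E$. Suppose that $E$ vanishes at all the queries made on $P_0$, and that for some $u^*$,*
$$G(x):=-\int E(x,u^*,y)\,g(y)\,dy\ge0\quad\text{for all }x.$$
*Then $\int G\le16\eta/\kappa$.*

*Proof.* Direct integration gives $\int P_0(y|x)g(y)\,dy=\kappa ng(x)/12$. The optimal cost for $P_0$ is therefore $J^0=\lambda g$, where $\lambda=(1-\alpha\kappa n/12)^{-1}\ge1$.

Let $\mathcal P$ be the transition operator of $P_E$ under the constant control $u^*$, and let $J^1$ be the cost of that policy. Then $J^0-g-\alpha\mathcal PJ^0=\alpha\kappa\lambda G$. Since $P_E\ge1/2$ and $\alpha\ge1/2$,
$$J^0-J^1=\alpha\kappa\lambda\sum_{i\ge0}\alpha^i\mathcal P^iG\ge\frac{\kappa}{8(1-\alpha)}\int G.$$
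The optimal cost for $P_E$ is at most $J^1$. The algorithm returns the same output on both instances, so their optimal costs differ by at most $2\epsilon$. ∎

### 4.2 Examples With Disjoint Bumps

We prove Theorem 4.2 and the first bound of Theorem 4.1 together. Let $1/h$ be an even integer. Put $A=h$ for Theorem 4.2, and $A=h^2$ for Theorem 4.1.

Use cells of side $h$ in $x$ and $y$, and of side $A$ in $u$. Pair each $(x,y)$-cell in $\{y_1\le1/2\}$ with its translate by $1/2$ in the $y_1$ direction. There are $h^{-2n}/2$ pairs.

Suppose that the algorithm makes at most $h^{-2n}A^{-m}/4$ queries on $P_0$. Then some control cell receives at most $h^{-2n}/4$ of them. Over that control cell, at least half of the pairs are unsampled.

Fix a smooth nonnegative bump, supported in the interior of the unit cube of dimension $2n+m$ and positive at its center. For each unsampled pair, scale the bump onto the product of its lower cell with the control cell, and multiply it by $cA$. Put the negative of this function on the translated cell. Let $E$ be the sum of all these bumps.

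For a small constant $c$, the function $E$ is admissible and $\frac14$-Lipschitz, so $P_E$ is stochastically monotone. If $A=h^2$, its second derivatives in $(x,y)$ are also at most $1/2$ in absolute value, so $P_E$ satisfies MLR.

Take $u^*$ at the center of the control cell. The translation increases $g$ by $1/(2n)$, so $G\ge0$ and $\int G=\Omega(A)$. Choosing $A=\Theta(\eta)$ with a large enough constant contradicts Lemma 4.4. Hence $\Omega(h^{-2n}A^{-m})$ queries are necessary. This is $\Omega(\eta^{-(2n+m)})$ when $A=h$, and $\Omega(\eta^{-(n+m)})$ when $A=h^2$. ∎

### 4.3 An Example With a Logarithmic Factor

Let $n=1$. MLR bounds the mixed derivative only from below, and this allows the adversary to superimpose bumps of many shapes.

Let $k\ge1$ and $A=k2^{-k}$, and divide $C$ into $\lfloor1/A\rfloor^m$ equal cubes. Suppose that the algorithm makes at most $2^{k-1}\lfloor1/A\rfloor^m$ queries on $P_0$. Choose a cube that receives at most $2^{k-1}$ of them. For each of those queries, mark the point $(x,z)$ of the unit square, where $z=\min\{2y,2-2y\}$.

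For each even $j$ with $0\le j\le k$, divide the square into $2^k$ dyadic rectangles $I\times I'$ with $|I|=2^{-j}$ and $|I'|=2^{j-k}$. At least half of them are *empty*, meaning that their interiors contain no mark. Let $\chi_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. With all indices even, put
$$r_j=\sum_{I\times I'\text{ empty}}\chi_I(x)\chi_{I'}(z),\qquad\Psi=\prod_j(1+r_j)-1=\sum_jr_j\prod_{i>j}(1+r_i),$$
and let $W(x,z)=\int_0^x\!\int_0^z\Psi$. Since $|r_j|\le1$, we have $\Psi\ge-1$.

Fix an empty rectangle $R=I\times I'$ of index $j$. On $R$, each $r_i$ with $i>j$ is independent of $z$. As a function of $x$, it is a combination of the functions $\chi$ for dyadic intervals of length $2^{-i}\le|I|/4$. Integrating out the finest factor first shows that the nonnegative function $v(x)=\prod_{i>j}(1+r_i)$ has mean one on each quarter of $I$.

The contribution of $R$ to $W$ is
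$$W_R(x,z)=\int_0^x\chi_Iv\;\cdot\int_0^z\chi_{I'}.$$
It follows that $W_R$ vanishes outside the interior of $R$ and lies between $0$ and $2^{-k}/4$. It is at least $2^{-k}/16$ on the concentric rectangle with half the side lengths.

Consequently $0\le W\le A$, and $W$ vanishes at the marks and on the boundary of the square. The function $\Psi$ integrates to zero along almost every horizontal and vertical line. Together with $\Psi\ge-1$, this gives $|W_x|\le1$ and $|W_z|\le1$.

Let $\omega(u)\in[0,1]$ be a $(2/A)$-Lipschitz tent that vanishes outside the interior of the chosen control cube and equals one at its center $u^*$. For finite $C$, take $\omega\equiv1$. Define
$$E(x,u,y)=\frac{\omega(u)}4\begin{cases}W(x,2y),&y\le1/2,\\-W(x,2-2y),&y\ge1/2.\end{cases}$$
This function is admissible, is piecewise bilinear in $(x,y)$, and vanishes at all queries. On both halves, $E_{xy}=\omega\Psi/2\ge-1/2$. So $P_E$ satisfies MLR. Since $g(y)=y-\frac12$,
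$$G(x)=\frac18\int_0^1W(x,z)(1-z)\,dz\ge0.$$

For each $j$, the concentric parts of the empty rectangles have total area at least $1/8$. Within them, the set where $1-z\ge1/16$ has area at least $1/16$. Summing over the at least $k/2$ indices gives $\int G=\Omega(k2^{-k})=\Omega(A)$.

Choosing $A=\Theta(\eta)$ with a large enough constant again contradicts Lemma 4.4. For this choice, $2^k=\Theta(\eta^{-1}\log(1/\eta))$. This completes the proof of Theorem 4.1. ∎

### 4.4 An Example for Non-Adaptive Algorithms

Against a non-adaptive algorithm, the adversary may choose both instances after seeing the query points.

Let $1/(4\delta)$ be an integer, and suppose that there are at most $\delta^{-(n+m+1)}/8$ queries. Divide $S\times C$ into cubes of side $\delta$. Some cube $Z$ receives at most $1/(8\delta)$ queries.

Divide $[0,1/4]$ into intervals of length $\delta$. For at least half of them, neither the interval nor its translate by $3/4$ contains, in its interior, the $y_1$ coordinate of one of those queries. Let $b_-$ be the sum of tents of height $\delta$ on these intervals, and let $b_+$ be its translate by $3/4$. Their common mass $\mu$ lies in $[\delta/16,\delta/8]$. Let $b_0$ be the tent on $[1/4,3/4]$ of mass $1-\mu$.

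For a function $w(x,u)\in[0,1]$, define
$$P^w(y|x,u)=(1-w)\,b_-(y_1)+b_0(y_1)+w\,b_+(y_1).$$
If $w$ is nondecreasing in $x$, then $P^w$ satisfies MLR. Indeed, the three supports are ordered, so (1) reduces to the inequalities $1-w'\le1-w$, $w\le w'$ and $w(1-w')\le(1-w)w'$, for values $w\le w'$.

Let $z$ be the least state corner of $Z$, and let $d(x,u)$ be the distance to the complement of $Z$ in $\mathbf R^{n+m}$. Let $w_0(x)$ be $\sum_i(x_i-z_i)/(n\delta)$ truncated to $[0,1]$, and put
$$w_1=w_0-\frac{d}{n\delta}.$$
Both functions take values in $[0,1]$, are nondecreasing in $x$, and are $(2/\delta)$-Lipschitz. The densities $P^{w_0}$ and $P^{w_1}$ are 16-Lipschitz, and their accessibility rates are at least $1-\mu\ge\rho$ for small $\delta$. They agree at every query.

Take $g(x,u)=x_1$. Let $J^0,J^1$ be the two optimal costs, and let $\mathbf e$ be the first unit vector. For any $J$,
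$$\int P^wJ=\text{const}+w\int b_-(y_1)\big[J(y+\tfrac34\mathbf e)-J(y)\big]dy,\tag{6}$$
where the constant does not depend on $w$. Successive approximation from zero, using (6), shows that $J^0$ is $x_1$ plus a nondecreasing function. So for $J=J^0$, the integral on the right is at least $3\mu/4$.

Let $T_1$ be the dynamic programming operator of the second instance. Since $w_1\le w_0$, we have $T_1J^0\le J^0$, and hence $J^1\le T_1J^0$. At the center $(x^*,u^*)$ of $Z$, we have $w_0-w_1=1/(2n)$. Therefore
$$J^0(x^*)-J^1(x^*)\ge\frac{3\alpha\mu}{8n}=\Omega(\delta).$$
For a suitable $\delta=\Theta(\epsilon)$, this exceeds $2\epsilon$. Theorem 4.3 follows. ∎

## 5 Extensions and Summary

The approximation of the dynamics in Section 3 does not use accessibility. Without that condition, the general query complexity is $\Theta(\zeta^{-(2n+m)})$ for large enough $K$, where $\zeta=(1-\alpha)^2\epsilon$ ([Chow 89]). MLR improves this bound too.

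**Theorem 5.1** *Under Assumptions 2.1 and 2.3 alone, $O(\zeta^{-(n+m)}\log^{2n+1}(1/\zeta))$ queries suffice. The number of operations is within a factor $O(1/(1-\alpha))$ of this bound. If $n=1$ and $K\ge66$, then $\Omega(\zeta^{-(1+m)})$ queries are necessary.*

*Proof.* Use the steps of Section 3.5 with $\Lambda=O(1/(1-\alpha))$. By (5),
$$\|J^+-J_*\|_\infty\le\alpha\|J-J_*\|_\infty+O\big(\Delta_L/(1-\alpha)\big).$$
Perform $q=O(1/(1-\alpha))$ steps per level, with $\alpha^q\le1/4$. The earlier recursion then gives error $O(\Delta_L/(1-\alpha)^2)$ after level $L$. Queries are needed only once per level. Taking $\Delta_L=\Theta(\zeta)$ proves the upper bounds.

For the lower bound, let $b$ and $b'$ be the tent densities on $[0,1/4]$ and $[3/4,1]$. Let $w$ be $0$ on $[0,1/4]$, $1$ on $[1/2,1]$, and linear in between. Take
$$P(y|x,u)=(1-w(x))\,b(y)+w(x)\,b'(y),\qquad g=1-w.$$
The optimal cost at $0$ is $1/(1-\alpha)$.

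Let $1/(16\delta)$ be an integer, and suppose that the algorithm makes at most $\delta^{-(1+m)}/16$ queries on this instance. Some control cube of side $\delta$ receives at most $1/(16\delta)$ of them. Divide $[1/16,3/16]$ into intervals of length $\delta$, and pair each with its translate by $1/2$. The interiors of at least half of the pairs avoid the $y$ coordinates of those queries.

For each such pair, subtract from $b$ a tent of height $\delta\omega(u)$ on the lower interval and add it on the upper one. Here $\omega$ is the unit tent on the control cube. The modified $b$ is a density supported to the left of $b'$, so MLR still holds. The Lipschitz constant is at most 66, and all answers to queries are unchanged.

Under the central control, the state now moves from $[0,1/4]$ to the closed, cost-free class $[1/2,1]$ with probability $\mu\in[\delta/32,\delta/16]$ per period. If $\mu\le1-\alpha$, the optimal cost at $0$ falls by at least
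$$\frac1{1-\alpha}-\frac1{1-\alpha+\alpha\mu}\ge\frac{\mu}{4(1-\alpha)^2}.$$
A suitable $\delta=\Theta(\zeta)$ makes this larger than $2\epsilon$, and it satisfies $\mu\le1-\alpha$ when $\epsilon\le\epsilon_0$. ∎

The table collects the bounds under Assumptions 2.1 and 2.2, with $\eta=(1-\alpha)\epsilon$. The first row, and all upper bounds with exponent $2n+m$, are due to Chow and Tsitsiklis.

| Dynamics and algorithms | Lower bound | Upper bound |
|---|---|---|
| No order assumption | $\eta^{-(2n+m)}$ | $\eta^{-(2n+m)}$ |
| Stochastically monotone | $\eta^{-(2n+m)}$ | $\eta^{-(2n+m)}$ |
| MLR, adaptive | $\eta^{-(n+m)}$ | $\eta^{-(n+m)}\log^{2n+1}(1/\eta)$ |
| MLR, adaptive, $n=1$ | $\eta^{-(1+m)}\log(1/\eta)$ | $\eta^{-(1+m)}\log^3(1/\eta)$ |
| MLR, non-adaptive, fixed $\alpha$, $K\ge16$ | $\epsilon^{-(n+m+1)}$ | $\epsilon^{-(2n+m)}$ |

The exact power of the logarithm remains open. For $n\ge2$, so do the non-adaptive exponent and the dependence on $\alpha$ without accessibility. The algorithm divides by density values that may be very small, and we have analyzed it only in exact arithmetic.

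## 6 References

[Aggar 87] Aggarwal, A., M. Klawe, S. Moran, P. Shor and R. Wilber 1987 Geometric applications of a matrix-searching algorithm. *Algorithmica* 2, 195–208.

[Beben 00] Bebendorf, M. 2000 Approximation of boundary element matrices. *Numerische Mathematik* 86, 565–589.

[Chow 88] Chow, C.-S. and J. N. Tsitsiklis 1988 An optimal multigrid algorithm for continuous state discrete time stochastic control. Report LIDS-P-1751, MIT.

[Chow 89] Chow, C.-S. and J. N. Tsitsiklis 1989 The complexity of dynamic programming. *Journal of Complexity* 5, 466–488.

[Chow 91] Chow, C.-S. and J. N. Tsitsiklis 1991 An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Transactions on Automatic Control* 36, 898–914.

[Efron 81] Efron, B. and C. Stein 1981 The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

[Halas 81] Halász, G. 1981 On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2, Academic Press, 79–94.

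[Halma 09] Halman, N., D. Klabjan, M. Mostagir, J. Orlin and D. Simchi-Levi 2009 A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research* 34, 674–685.

[Halma 19] Halman, N. and G. Nannicini 2019 Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization* 29, 1131–1163.

[Heinr 98] Heinrich, S. 1998 Monte Carlo complexity of global solution of integral equations. *Journal of Complexity* 14, 151–175.

[Karli 80] Karlin, S. and Y. Rinott 1980 Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis* 10, 467–498.

[Lovej 87] Lovejoy, W. S. 1987 Some monotonicity results for partially observed Markov decision processes. *Operations Research* 35, 736–743.

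[Novak 96] Novak, E. 1996 On the power of adaption. *Journal of Complexity* 12, 199–237.

[Papag 93] Papageorgiou, A. 1993 Integration of monotone functions of several variables. *Journal of Complexity* 9, 252–268.

[Rawat 26] Rawat, P. 2026 A survey of reinforcement learning for economics. arXiv:2603.08956.

[Rust 97] Rust, J. 1997 Using randomization to break the curse of dimensionality. *Econometrica* 65, 487–516.

[Smoly 63] Smolyak, S. A. 1963 Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4, 240–243.
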